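# Smooth simultaneous confidence band of locally near-optimal width for the error distribution function in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth simultaneous confidence band (SCB) that narrows in the tails is constructed for the error distribution in homoscedastic nonparametric regression. Its coverage is asymptotically exact, uniformly over errors with a Lipschitz density and a bounded moment of order above two, whenever the regression estimator has a known $L^2$ rate $o(n^{-1/4})$. Suppose further that the regression function is $s$-Hölder in $d<2s$ variables and that the design density is bounded above and below. Then the width at tail probability $u\ge n^{-2s/(2s+d)}$ is at most $\sqrt{u/n}+n^{-2s/(2s+d)}$ up to logarithmic factors, and a minimax lower bound matches this up to such factors. Over ranges $u=n^{-\gamma}$ with $0<\gamma<(2s-d)/(2s+d)$, the leading constant is also optimal. Under a stronger tail condition, the maximal standardized deviation is shown to have a Gumbel limit.

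*Keywords:* Confidence band; Error distribution; Law of the iterated logarithm; Minimax lower bound; Residuals

## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent and identically distributed (i.i.d.) observations from the model

$$Y_i=m(X_i)+Z_i. \tag{1}$$

The error $Z_i$ is independent of $X_i$ and has mean zero, density $f$ and distribution function $F$. Write $u(z)=F(z)\{1-F(z)\}$, which is within a factor of two of the tail probability at $z$.

Estimation of $F$ in the supremum norm is well understood. Weak convergence of residual-based estimators was obtained by Akritas and Van Keilegom (2001) and Müller et al. (2004), and for multivariate covariates by Müller et al. (2009) and Neumeyer and Van Keilegom (2010). Bootstrap approximations are due to Neumeyer (2009) and Neumeyer and Van Keilegom (2019).

Gu et al. (2021, Theorem 3) proved that a smooth SCB with half-width $\hat c_{1-\alpha}/\sqrt n$ has asymptotic coverage $1-\alpha$. They assumed a scalar covariate, a twice continuously differentiable $m$, and a positive Lipschitz density $f$ with more than four moments. A band of constant width cannot determine even the order of a tail probability below $n^{-1/2}$. Gu et al. therefore proposed, as an open problem, to obtain more precise bands by standardizing the estimation error.

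If the errors were observed, one could use the empirical distribution function (EDF) $F_n(z)=n^{-1}\sum_i I(Z_i\le z)$. Eicker (1979) and Jaeschke (1979) found the limit law of its maximal standardized deviation. Owen (1995) and Dümbgen and Wellner (2023) constructed bands whose half-width in the tails is about $\sqrt{2u\log\log n/n}$, until $u$ is nearly as small as $1/n$. These bands are infeasible in model (1).

The tails of residuals have been studied for other purposes. Chan et al. (2009) and Omelka et al. (2019) treated parametric fits in copula estimation, and Velthoen et al. (2019) and Girard et al. (2021) treated extreme value estimation with heavy-tailed errors. We are not aware of an earlier result on the attainable local width of an SCB in model (1).

Our goal is to construct a feasible SCB that narrows in the tails, and to determine how narrow any SCB can be. The estimator is computed in two steps.

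**Step 1.** Split $\{1,\ldots,n\}$ into halves $\mathcal I_1,\mathcal I_2$, whose sizes $n_1,n_2$ differ by at most one. Let $\hat m_k$ be an estimator of $m$ computed without the observations in $\mathcal I_k$. This cross-fitting device is standard; see Schick (1986).

**Step 2.** For $i\in\mathcal I_k$, put $\tilde Z_i=Y_i-\hat m_k(X_i)$ and $\hat Z_i=\tilde Z_i-n^{-1}\sum_{j=1}^n\tilde Z_j$. With $K_h(\cdot)=K(\cdot/h)/h$, define the residual EDF and the kernel distribution estimator (KDE)

$$\hat F_n(z)=n^{-1}\sum_{i=1}^n I(\hat Z_i\le z),\qquad \hat F(z)=n^{-1}\sum_{i=1}^n\int_{-\infty}^zK_h(y-\hat Z_i)\,dy. \tag{2}$$

The proposed SCB retains the critical value construction and the exact asymptotic coverage of Gu et al. (2021). In their setting, its width at tail probability $u\ge n^{-4/5}$ is at most $\sqrt{u/n}+n^{-4/5}$ up to logarithmic factors, in place of $n^{-1/2}$. Both terms are necessary for uniformly valid bands. Thus the infeasible bands can be matched when $u=n^{-\gamma}$ with $\gamma<3/5$, but not when $3/5<\gamma\le4/5$.

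Section 2 states the results on the SCB, and Section 3 gives the lower bounds. Section 4 describes the implementation and Section 5 concludes. All proofs are in the Appendix.

## 2. Smooth SCB of variable width based on KDE $\hat F(z)$

Let $\mathcal P$ be a family of laws of $(X,Y)$ obeying (1). All symbols $O_p$ and $o_p$ are uniform over $\mathcal P$. Fix $\kappa\in[0,1/2]$ and put

$$p=2/(1-\kappa)\in[2,4],\qquad \ell_n=\log\log n,\qquad \ell(v)=\log(e+|\log v|).$$

We use the following assumptions.

- **(A1)** *There are constants $\rho>2$ and $L,M<\infty$ such that $\mathrm E|Z|^\rho\le M$, $f$ is Lipschitz, and $|f'(z)|\le L\,u(z)^\kappa$ almost everywhere, with $0^0=1$.*
- **(A2)** *For a known sequence $r_n$ with $n^{-1/2}\le r_n=o(n^{-1/4})$, one has $\|\hat m_k-m\|_{L^p(P_X)}=O_p(r_n)$ for $k=1,2$, where $P_X$ is the law of $X$.*
- **(A3)** *The kernel $K$ is a continuously differentiable symmetric density supported on $[-1,1]$. The positive nonrandom sequences $h,H,a_n$ satisfy $h=O(r_n)$, $H\to0$, $\sqrt nH\to\infty$, $a_n\to\infty$ and $a_n=o(\ell_n^{1/2})$.*

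For $\kappa=0$, the condition on $f'$ is just the Lipschitz condition. Larger values of $\kappa$ express more regular tails. The density is allowed to vanish.

For $s>d/2$, let $\mathcal H(s,\kappa)$ be the family of all laws with the following properties:

- (A1) holds with $\rho\ge p$.
- $X$ has a density on $[0,1]^d$ with values in $[1/C_X,C_X]$, for a fixed $C_X\ge1$.
- $m$ belongs to a fixed Hölder ball of smoothness $s$, centered at zero. That is, its derivatives up to order $\lceil s\rceil-1$ are bounded, and those of the highest order are Hölder continuous with exponent $s-\lceil s\rceil+1$.

Whenever this family is used, $r_n=n^{-s/(2s+d)}$.

**Lemma 1.** *On $\mathcal H(s,\kappa)$, (A2) holds if $\hat m_k$ is the least squares fit of a polynomial of degree $\lceil s\rceil-1$ on each cube of a regular partition with side $1/\lceil n^{1/(2s+d)}\rceil$.*

Define the regularized variance function and its estimator by

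$$v(z)=u(z)+t_n,\qquad \hat v(z)=\hat F(z)\{1-\hat F(z)\}+t_n,\qquad t_n=(r_n\log n)^p+\ell_n^2/n. \tag{3}$$

Müller et al. (2004) expanded a residual KDE as $F_n+f\bar Z+o_p(n^{-1/2})$, where $\bar Z=n^{-1}\sum_iZ_i$. The first theorem gives a remainder that decreases in the tails.

**Theorem 1.** *Under (A1)–(A3),*

$$\sup_{z\in\mathbb R}\frac{|\hat F(z)-F_n(z)-f(z)\bar Z|}{R_n(z)}=O_p(1),\qquad R_n(z)=\sqrt{\frac{v(z)\ell_n}{n\log n}}+\frac{\ell_n}{n}+r_n^2v(z)^\kappa .$$

*The same holds for $\hat F_n$. Moreover, $\sup_zR_n(z)=o(n^{-1/2})$.*

The critical value is constructed as in Gu et al. (2021). Let $\hat f(z)=n^{-1}\sum_iK_H(z-\hat Z_i)$, let $N_1,\ldots,N_n$ be i.i.d. standard normal variables independent of the data, and put

$$\hat G(z)=n^{-1/2}\sum_{i=1}^nN_i\{I(\hat Z_i\le z)+\hat f(z)\hat Z_i-\hat F_n(z)\}. \tag{4}$$

Let $\hat c_{1-\alpha}$ be the conditional $(1-\alpha)$-quantile of $\|\hat G\|_\infty$ given the data. Define

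$$e_n(v)=\sqrt{v/n}\,\bigl\{\sqrt{2\ell(v)}+a_n\bigr\}+a_nr_n^2v^\kappa,\qquad \hat w(z)=\min\bigl\{\hat c_{1-\alpha}/\sqrt n,\ e_n(\hat v(z))\bigr\}. \tag{5}$$

The iterated logarithm calibration follows Dümbgen and Spokoiny (2001) and Dümbgen and Wellner (2023). Combining a Kolmogorov statistic with tail statistics goes back to Mason and Schuenemeyer (1983). The last term of $e_n$ accounts for the estimation of $m$. The main result is as follows.

**Theorem 2.** *Under (A1)–(A3), for $\alpha\in(0,1)$, the following hold uniformly over $\mathcal P$ as $n\to\infty$.*

*(i) $\mathbb P\{|\hat F(z)-F(z)|\le e_n(\hat v(z))\text{ for all }z\in\mathbb R\}\to1$.*

*(ii) The simultaneous coverage probability of the SCB*

$$\bigl[\hat F(z)\pm\hat w(z)\bigr]\cap[0,1],\qquad z\in\mathbb R, \tag{6}$$

*tends to $1-\alpha$.*

*(iii) $\hat c_{1-\alpha}=O_p(1)$ and $\sup_z|e_n(\hat v(z))/e_n(v(z))-1|=o_p(1)$.*

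To describe the width on $\mathcal H(s,\kappa)$, put $\underline u_n=\max(r_n^p,1/n)$, $S_n=\{z:n^{-\gamma_2}\le u(z)\le n^{-\gamma_1}\}$, and

$$\gamma^*=\begin{cases}\dfrac{2s-d}{(2s+d)(1-2\kappa)},&\kappa<d/(2s+d),\\[2mm] 1,&\kappa\ge d/(2s+d).\end{cases}$$

**Corollary 1.** *Let $\mathcal P=\mathcal H(s,\kappa)$, use the estimator of Lemma 1, and assume (A3).*

*(i) Uniformly over all $z$ with $u(z)\ge\underline u_n$,*
$$\hat w(z)\le O_p(\log^3n)\bigl\{\sqrt{u(z)/n}+r_n^2u(z)^\kappa\bigr\}.$$

*(ii) If $0<\gamma_1<\gamma_2<\gamma^*$, then uniformly over $z\in S_n$,*
$$\hat w(z)\le\{1+o_p(1)\}\sqrt{2u(z)\ell_n/n}.$$

**Remark 1.** Read the design and regression assumptions of Gu et al. (2021) on a closed interval, as in Müller et al. (2004). After rescaling, each law satisfying their assumptions lies in a family $\mathcal H(2,0)$ with $d=1$, so $r_n^2=n^{-4/5}$ and $\gamma^*=3/5$. By Theorem 2(i), their original band may also be intersected with $[\hat F\pm e_n(\hat v)]$. The result is a subset of their band with the same asymptotic coverage, and it obeys the width bounds of Corollary 1.

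When the tails are sufficiently regular, the fully standardized deviation has the same limit law as for observed errors.

**Theorem 3.** *Assume (A1)–(A3) and $n(r_n\log n)^p=O(1)$. Let $T_n=\sup_{z\in\mathbb R}\sqrt{n/\hat v(z)}\,|\hat F(z)-F(z)|$. Then, for each $x\in\mathbb R$ and uniformly over $\mathcal P$,*

$$\mathbb P\Bigl\{\sqrt{2\ell_n}\,T_n-2\ell_n-\tfrac12\log\ell_n+\tfrac12\log\pi\le x\Bigr\}\to\exp(-2e^{-x}). \tag{7}$$

*On $\mathcal H(s,\kappa)$, the additional condition is equivalent to $\kappa>d/(2s+d)$.*

## 3. Lower bounds for the width

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $|I|$ denote the length of an interval $I$.

**Theorem 4.** *Let the constants $L$ and $M$ in $\mathcal H(s,\kappa)$ be sufficiently large, depending only on $\rho$. Let $I_n(z)$, $z\in\mathbb R$, be any intervals computed from the data.*

*(i) Let $u_n\in[\underline u_n,1/2]$ and $z_n=\Phi^{-1}(u_n)$. There is a sequence of laws in $\mathcal H(s,\kappa)$ along which $F(z_n)/u_n\to1$ and*

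$$\mathbb P\Bigl\{F(z_n)\in I_n(z_n),\ |I_n(z_n)|\le(\log n)^{-4}\bigl(\sqrt{u_n/n}+r_n^2u_n^\kappa\bigr)\Bigr\}\to0.$$

*(ii) Let $0<\gamma_1<\gamma_2<1$ and $0<\varepsilon<1$. There is a sequence of laws in $\mathcal H(s,\kappa)$ along which*

$$\mathbb P\Bigl\{F(z)\in I_n(z)\text{ and }\tfrac12|I_n(z)|\le(1-\varepsilon)\sqrt{2u(z)\ell_n/n}\text{ for all }z\in S_n\Bigr\}\to0.$$

Along these sequences, any SCB with uniform asymptotic coverage at least $1-\alpha$ violates the stated width bound with probability at least $1-\alpha-o(1)$. Hence Corollary 1(i) is minimax optimal up to logarithmic factors at every tail level above $\underline u_n$, even among pointwise intervals. The constant in the uniform bound of Corollary 1(ii) cannot be reduced.

**Remark 2.** If $\kappa<d/(2s+d)$, take $u_n=r_n^p$ in Theorem 4(i). It follows that no uniformly valid SCB has width everywhere within a power of $\log n$ of $\sqrt{\{u(z)+1/n\}/n}$. Full standardization therefore gives uniformly valid bands above the value $\kappa=d/(2s+d)$ and fails to do so below it. In particular, it fails over the Lipschitz class.

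## 4. Implementation

The band requires $\kappa$ and $r_n$, but not $L$, $M$ or the radius of the Hölder ball. The choice $\kappa=0$ is valid for every Lipschitz density. Among the error laws simulated by Gu et al. (2021), the normal, $t_8$ and standardized $\chi^2(10)$ laws satisfy (A1) with $\kappa=1/2$. The standardized $\mathrm{Beta}(2,5)$ law satisfies it with $\kappa=0$.

(i) Compute the centered residuals of Step 2 from the estimator of Lemma 1, or from any other estimator satisfying (A2).

(ii) Compute $\hat F$, $\hat F_n$ and $\hat f$. The triweight kernel with $h=r_n$, $H=n^{-1/6}$ and $a_n=\ell_n^{1/4}$ satisfies (A3).

(iii) Simulate (4) to obtain $\hat c_{1-\alpha}$, and evaluate (5) and (6).

The limits of the band are continuous. For large $n$ they are obtained from twice continuously differentiable functions by a minimum and truncation to $[0,1]$.

## 5. Concluding remarks

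The constant width SCB for the error distribution can be narrowed in the tails by a power of $n$ without changing its asymptotic coverage. Over $\mathcal H(s,\kappa)$, the minimax width at tail level $u\ge\underline u_n$ is $\sqrt{u/n}+r_n^2u^\kappa$ up to logarithmic factors. The second term is the cost of not knowing $m$.

The exact logarithmic factor of that term is not determined here, nor is the optimal width below $\underline u_n$. The results are asymptotic, and finite-sample performance has not been studied. Adaptation to unknown $s$ and $\kappa$, and heteroscedastic errors, are also not treated.

## Appendix

Throughout, $n$ is sufficiently large, and $c,C$ are positive constants that do not depend on $n$, $z$ or the law in $\mathcal P$. Write $r=r_n$ and $\eta=1/\log n$. Note that $\kappa=1-2/p$. By (3),

$$r\le\eta\,v(z)^{1/p},\qquad \ell_n^2/n\le v(z)\le1. \tag{A.1}$$

### A.1. Preliminaries

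We use Bernstein's inequality in the following form. If $W_1,\ldots,W_N$ are i.i.d. with $|W_i|\le1$ and variance at most $q$, then

$$\mathbb P\bigl\{|\bar W-\mathrm EW_1|>\sqrt{2qx/N}+x/N\bigr\}\le2e^{-x}. \tag{A.2}$$

**Lemma A.1.** *Under (A1), for all $z,t\in\mathbb R$,*
$$f(z)\le Cu(z)^{1-1/p},\qquad |F(z+t)-F(z)-tf(z)|\le C\{t^2v(z)^\kappa+|t|^p\}.$$

**Proof.** For the first bound, suppose by symmetry that $F(z)\le1/2$. If $F(z)=0$, then $f(z)=0$ by continuity. Otherwise $f(y)\ge f(z)-Lu(z)^\kappa(z-y)$ for $y\le z$. Integrating the positive part gives $2u(z)\ge F(z)\ge f(z)^2/\{2Lu(z)^\kappa\}$. This is the first bound, because $(1+\kappa)/2=1-1/p$.

Since $|v'|\le f$, the function $v^{1/p}$ has derivative bounded by $C$. Hence $|f'(y)|\le C\{v(z)^\kappa+|t|^{p\kappa}\}$ for almost all $y$ with $|y-z|\le|t|$. Taylor's formula and $2+p\kappa=p$ give the second bound. □

**Lemma A.2.** *Let $\Gamma_N$ be the EDF of $N$ i.i.d. observations from a continuous distribution function $\Gamma$. Let $J$ be an interval of $\Gamma$-mass at most $q$, and let $x\ge1$. With probability at least $1-4e^{-x}$, the oscillation of $\Gamma_N-\Gamma$ on $J$ is at most $C(\sqrt{qx/N}+x/N)$.*

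**Proof.** Let $N_J$ be the number of observations in $J$. By (A.2), $|N_J-\mathrm EN_J|\le\sqrt{2Nqx}+x$ except with probability $2e^{-x}$. Given $N_J$, these observations are i.i.d. from the conditional law on $J$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), their counting function differs uniformly from its conditional mean by at most $\sqrt{N_Jx/2}$, except with probability $2e^{-x}$. Add the two bounds and divide by $N$. □

The next lemma is a variant of the bounds of Dümbgen and Wellner (2023).

**Lemma A.3.** *Uniformly in $z$, $|F_n(z)-F(z)|\le\sqrt{v(z)/n}\,\{\sqrt{2\ell(v(z))}+O_p(1)\}$.*

**Proof.** The sets $\mathcal B_j=\{z:e^{-j-1}<v(z)\le e^{-j}\}$, $0\le j\le\log n$, cover $\mathbb R$. Each consists of at most two intervals, of total $F$-mass at most $4e^{-j}$. Put $l_j=\log(e+j)$, so that $l_j\le\ell(v)$ on $\mathcal B_j$. Divide $\mathcal B_j$ into at most $Cl_j$ intervals of mass at most $e^{-j}/l_j$, and choose a point $z'$ in each.

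Fix $A\ge1$. Apply (A.2) at each $z'$ and Lemma A.2 on each interval, with $x_j=l_j+3\log l_j+A$. The total failure probability is at most
$$Ce^{-A}\sum_j(e+j)^{-1}l_j^{-2}\le Ce^{-A}.$$
For $z$ in the interval containing $z'$, one has $u(z')\le v(z)(1+e/l_j)$. Therefore, outside the failure event,
$$\sqrt{n/v(z)}\,|F_n(z)-F(z)|\le\sqrt{2x_j(1+e/l_j)}+C\sqrt{x_j/l_j}+\frac{Cx_j}{\sqrt{nv(z)}}\le\sqrt{2l_j}+C_A.$$
The last step uses $x_j\le C_A\ell_n$ and (A.1). □

**Proof of Lemma 1.** Let $\lambda$ be the side of the cubes and $N$ the training sample size, so that $N\lambda^d\asymp r^{-2}$. On each cube, form the Gram matrix of the monomials in rescaled coordinates, divided by $N\lambda^d$. Its expectation has eigenvalues in $[c,C]$. By (A.2) and a union bound, with probability tending to one all these matrices have eigenvalues at least $c/2$, and every cube contains at most $Cr^{-2}$ design points.

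On this event $\hat m_k(x)=\sum_iW_i(x)Y_i$, where at most $Cr^{-2}$ weights are nonzero and $|W_i(x)|\le Cr^2$. The weights reproduce polynomials of degree $\lceil s\rceil-1$, so the conditional bias is at most $C\lambda^s\le Cr$. Given the design, the Marcinkiewicz–Zygmund and Minkowski inequalities yield
$$\mathrm E\Bigl|\sum_iW_i(x)Z_i\Bigr|^p\le C\Bigl\{\sum_iW_i(x)^2\Bigr\}^{p/2}\mathrm E|Z|^p\le Cr^p.$$
Integrate over $x$ and apply Markov's inequality. □

### A.2. Proof of Theorem 1

Put $\Delta_k=\hat m_k-m$ and $\mu_k=\int\Delta_k\,dP_X$. Fix $A\ge1$, on which constants may now depend. In Steps 1 and 2, fix $k$, condition on the observations outside $\mathcal I_k$, and suppose that $\|\Delta_k\|_{L^p(P_X)}\le Ar$. The residuals $\tilde Z_i$, $i\in\mathcal I_k$, are then i.i.d. with the continuous distribution function
$$F^{(k)}(z)=\int F(z+\Delta_k)\,dP_X.$$

*Step 1: Bias.* By (A.1), $r^p\le r^2v^\kappa$. Lemma A.1 therefore gives, for $|t|\le Ar$,

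$$|F^{(k)}(z+t)-F(z)-f(z)(t+\mu_k)|\le Cr^2v(z)^\kappa. \tag{A.3}$$

It also gives

$$\int|F(z+\Delta_k)-F(z)|\,dP_X\le C\{rv(z)^{1-1/p}+r^2v(z)^{1-2/p}\}\le C\eta v(z). \tag{A.4}$$

*Step 2: Stochastic part.* Define
$$D_k(z)=n_k^{-1}\sum_{i\in\mathcal I_k}I(\tilde Z_i\le z)-F^{(k)}(z),\qquad E_k(z)=n_k^{-1}\sum_{i\in\mathcal I_k}I(Z_i\le z)-F(z).$$
Let $\Psi(z)=\int_{-\infty}^zf/v$. Then $1\le\Psi(\infty)\le C\log n$ and $|(\log v)'|\le\Psi'$. Divide $\mathbb R$ into at most $C\log^2n$ intervals, called cells, on each of which $\Psi$ increases by an amount in $[\eta/2,\eta]$.

On a cell, $v$ varies by a factor of at most $e^\eta$, and the $F$-mass is at most $C\eta v$. By (A.4) at the finite endpoints, the $F^{(k)}$-mass is also at most $C\eta v$. Furthermore, the second moment of $I(\tilde Z_i\le z)-I(Z_i\le z)$ equals the left side of (A.4).

Take $x=3\ell_n$. Apply (A.2) to $D_k-E_k$ at all finite endpoints, and Lemma A.2 to $D_k$ and $E_k$ on all cells. Except with probability $C(\log n)^2e^{-3\ell_n}=C/\log n$, all these values and oscillations are at most $C(\sqrt{\eta v\ell_n/n}+\ell_n/n)$, with $v$ evaluated anywhere in the cell concerned.

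By Lemma A.1 and (A.1), $\Psi'\le Cv^{-1/p}\le C\eta/r$. Thus only a bounded number of cells lie between $z$ and $z+t$ when $|t|\le Ar$. On the same event, therefore,

$$|D_k(z+t)-E_k(z)|\le CR_n(z)\qquad\text{for all }z\in\mathbb R,\ |t|\le Ar. \tag{A.5}$$

*Step 3: Centering.* Let $\tilde F_n$ be the EDF of all the $\tilde Z_i$, and let $\mu=(n_1\mu_1+n_2\mu_2)/n$. Combine (A.3) and (A.5) for the two halves by a union bound. This gives

$$|\tilde F_n(z+t)-F_n(z)-f(z)(t+\mu)|\le CR_n(z)\qquad\text{for all }z\in\mathbb R,\ |t|\le Ar, \tag{A.6}$$

outside an event whose limiting probability is arbitrarily small when $A$ is large.

Let $\hat\mu=n^{-1}\sum_i\tilde Z_i$. Chebyshev's inequality, applied conditionally in each half, gives $\hat\mu+\mu=\bar Z+O_p(r/\sqrt n)$. In particular $\hat\mu=O_p(r)$. Now
$$\hat F_n(z)=\tilde F_n(z+\hat\mu),\qquad \hat F(z)=\int\tilde F_n(z+\hat\mu-hy)K(y)\,dy.$$
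Apply (A.6), using $h=O(r)$ and $\int yK(y)\,dy=0$. The remaining term is $O_p(1)f(z)r/\sqrt n$, and $f(z)r/\sqrt n\le C\eta v(z)/\sqrt n\le CR_n(z)$. Finally, $\sup_zR_n(z)=o(n^{-1/2})$ because $v\le1$ and $r=o(n^{-1/4})$. □

### A.3. Proofs of Theorem 2 and Corollary 1

*Step 1: The tail bound.* Lemma A.1 gives $f\le C\sqrt u$. Theorem 1, Lemma A.3 and (A.1) then imply, uniformly in $z$,

$$|\hat F-F|\le\sqrt{v/n}\,\{\sqrt{2\ell(v)}+O_p(1)\}+O_p(1)r^2v^\kappa. \tag{A.7}$$

Since $|\hat v-v|\le|\hat F-F|$, $\ell(v)\le C\ell_n$ and $r^2v^{\kappa-1}\le\eta^2$,

$$|\hat v/v-1|\le O_p(1)\bigl\{\sqrt{\ell_n/(nv)}+\eta^2\bigr\}=O_p(\ell_n^{-1/2}). \tag{A.8}$$

Also $|\sqrt{\ell(\hat v)}-\sqrt{\ell(v)}|\le|\log(\hat v/v)|$. Thus replacing $v$ by $\hat v$ in (A.7) changes only the $O_p(1)$ terms. As $a_n\to\infty$, this proves (i). The same estimates give the second assertion of (iii).

*Step 2: The Gaussian limit.* By (i), it remains to show that $\hat c_{1-\alpha}=O_p(1)$ and
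$$\mathbb P\{\sqrt n\|\hat F-F\|_\infty\le\hat c_{1-\alpha}\}\to1-\alpha.$$
For uniformity, it suffices to prove this along a subsequence of any given sequence of laws in $\mathcal P$ and sample sizes tending to infinity.

The densities are uniformly bounded and Lipschitz, and $f(z)\le C\sqrt{u(z)}\le C/|z|$. By the Arzelà–Ascoli theorem and the moment bound, we may assume that $f\to f_*$ and $F\to F_*$ uniformly, where $F_*$ has density $f_*$ and mean zero. Because $\rho>2$, the quantile functions satisfy $Q\to Q_*$ in $L^2(0,1)$.

Write $Z_i=Q(U_i)$ with $U_i$ uniform, and let $\mathbb U_n$ be the empirical process of the $U_i$. By Theorem 1,
$$\sqrt n(\hat F-F)=\mathbb U_n\circ F+f\,n^{-1/2}\sum_iQ(U_i)+o_p(1)$$
in the supremum norm. By asymptotic equicontinuity of $\mathbb U_n$ and Chebyshev's inequality, $(F,f,Q)$ may be replaced on the right by $(F_*,f_*,Q_*)$. Donsker's theorem and the multivariate central limit theorem give weak convergence to
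$$G_*=\mathbb B\circ F_*+f_*\int Q_*\,d\mathbb B,$$
where $\mathbb B$ is a Brownian bridge.

The process $G_*$ is a centered Gaussian element of $C_0(\mathbb R)$. It is nonzero, since $I(Z\le z)+f_*(z)Z$ is nonconstant under $F_*$ when $0<F_*(z)<1$. The norm of a nonzero centered Gaussian element of a separable Banach space has a continuous distribution function (Tsirelson, 1975). Denote that of $\|G_*\|_\infty$ by $D$.

*Step 3: The critical value.* Let $\hat Q$ be the quantile function of $\hat F_n$. The residuals have mean zero, so a comparison of covariances shows that, given the data, $\hat G$ has the law of
$$\mathbb B\circ\hat F_n+\hat f\int\hat Q\,d\mathbb B.$$
Theorem 1 gives $\|\hat F_n-F\|_\infty=O_p(n^{-1/2})$. Integration by parts then gives
$$\|\hat f-f\|_\infty\le CH^{-1}\|\hat F_n-F\|_\infty+CH=o_p(1).$$

The $L^2$ distance between quantile functions is the quadratic Wasserstein distance. By (A2) and $Q\to Q_*$, we have $n^{-1}\sum_i\{\hat Z_i-Q_*(U_i)\}^2=o_p(1)$. By the law of large numbers, the empirical law of the $Q_*(U_i)$ converges to $F_*$ in that distance. Hence $\|\hat Q-Q_*\|_2=o_p(1)$.

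The displayed version of $\hat G$ therefore converges uniformly to $G_*$ in probability. For small $\varepsilon>0$, choose $c_\pm$ with $D(c_\pm)=1-\alpha\pm\varepsilon$. Then $c_-\le\hat c_{1-\alpha}\le c_+$ with probability tending to one. Together with Step 2, letting $\varepsilon\to0$ completes the proof of Theorem 2. □

**Proof of Corollary 1.** If $u\ge\underline u_n$, then $v\le Cu\log^pn$. Since $p\le4$, part (i) follows from Theorem 2(iii).

For (ii), $\gamma_2<\gamma^*$ implies that $r^2u^\kappa\le n^{-c}\sqrt{u/n}$ and $nu\ge n^c$ on $S_n$. In particular, $(r^p/u)^{2/p}=r^2u^{\kappa-1}\le n^{-c}$. Hence $v/u\to1$ and $\ell(v)/\ell_n\to1$ uniformly on $S_n$. The claim follows from $a_n=o(\ell_n^{1/2})$ and Theorem 2(iii). □

### A.4. Proof of Theorem 3

Let $V_n=\sqrt{n/u}\,|F_n-F|$, with $V_n=0$ where $u=0$. We use two classical facts, valid for every continuous $F$.

- Relation (7) holds with $\sup_zV_n(z)$ in place of $T_n$ (Eicker, 1979; Jaeschke, 1979). In particular, $\sup_zV_n(z)/\sqrt{2\ell_n}\to1$ in probability.
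- Daniels' identity states that $\mathbb P\{\sup_{F>0}F_n/F>x\}=1/x$ for $x\ge1$, and likewise for the upper tail (Shorack and Wellner, 1986).

The additional condition forces $\kappa>0$, because $r\ge n^{-1/2}$. It also gives $t_n=O(\ell_n^2/n)$ and
$$r^2v^\kappa\sqrt{n/v}\le(nr^p)^{2/p}=O(\eta^2).$$

Let $\mathcal M=\{z:(\log n)/n\le u(z)\le1/\log n\}$. On $\mathcal M$, each of
$$|\hat v/u-1|,\qquad R_n\sqrt{n/u},\qquad f|\bar Z|\sqrt{n/u}$$
is $O_p\{(\log n)^{-c}\}$ uniformly. This follows from (A.8), the preceding bounds and $f\le Cu^{(1+\kappa)/2}$. By Theorem 1, the suprema over $\mathcal M$ of $\sqrt{n/\hat v}\,|\hat F-F|$ and $V_n$ differ by $o_p(\ell_n^{-1/2})$.

On $\{u\le1/n\}$, Daniels' identity gives $\sup V_n=O_p(1)$. The rest of $\mathcal M^c$ is covered by $O(\ell_n)$ sets $\{q/2\le u\le q\}$ with $q\ge1/n$. Apply Lemma A.2 with $x=2\log\ell_n$ to the intervals $\{F\le2q\}$ and $\{F\ge1-2q\}$. This gives $\sup_{\mathcal M^c}V_n=O_p(\log\ell_n)$. By Theorem 1 and (A.8), the same bound holds for $\sqrt{n/\hat v}\,|\hat F-F|$ on $\mathcal M^c$.

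Since $\log\ell_n=o(\sqrt{\ell_n})$, both global suprema equal their suprema over $\mathcal M$ with probability tending to one. Hence $T_n=\sup_zV_n(z)+o_p(\ell_n^{-1/2})$, which proves (7). □

### A.5. Proof of Theorem 4(i)

Let $X$ be uniform on $[0,1]^d$. Put $u_\Phi=\Phi(1-\Phi)$. Mills' ratio gives $|\varphi'|\le Cu_\Phi^{1/2}$ and $|(\log u_\Phi)'(z)|\le C(1+|z|)$. Also $|z_n|\le\sqrt{2\log n}$.

*Step 1: Reduction.* We construct error laws $F_\theta$, $\theta\in[0,\pi]$, that satisfy (A1), together with a prior on $m$ that gives the Hölder ball probability $1-o(1)$. Let $\bar P_\theta$ be the resulting law of the sample. Uniformly in $\theta$, the construction will satisfy $F_\theta(z_n)/u_n\to1$ and

$$\|\bar P_\theta-\bar P_0\|_{\mathrm{TV}}\to0,\qquad F_\theta(z_n)=b_n+\delta_n\{\cos\theta+o(1)\}, \tag{A.9}$$

for some numbers $b_n$ and $\delta_n$.

An interval of length $o(|\delta_n|)$ contains $F_\theta(z_n)$ only for a set of $\theta$ of measure $o(1)$. Replace $\bar P_\theta$ by $\bar P_0$ and use Fubini's theorem. It follows that the probability of covering $F_\theta(z_n)$ by so short an interval, averaged over $\theta$ and $m$, tends to zero. The same is then true along some sequence of laws in $\mathcal H(s,\kappa)$.

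We give two constructions, with $\delta_n=\sqrt{u_n/n}/\log n$ and with $|\delta_n|\asymp r^2u_n^\kappa(\log n)^{-7/2}$. Choosing for each $n$ the one with the larger $|\delta_n|$ proves the assertion.

*Step 2: The first construction.* Take $m=0$. Let $\psi$ be smooth and supported on $[-1,1]$, with $\psi'(0)=1$. Put $k=1+|z_n|$, $\beta=(nu_n)^{-1/2}/\log n$, and
$$f_\theta(z)=\varphi(z)+\beta u_nk\,\psi''\{k(z-z_n)\}\cos\theta.$$
The perturbation preserves the mass and the mean. On its support, $\varphi\asymp ku_n$ and $u_\Phi\asymp u_n$. Hence $f_\theta/\varphi\to1$ uniformly, and on that support $|f_\theta'-\varphi'|\le C\beta k^2u_n\le C\beta u_\Phi^{1/2}$. Thus (A1) holds.

The $\chi^2$ divergence of $f_\theta$ from $\varphi$ is at most $C\beta^2u_n=o(1/n)$, and $F_\theta(z_n)=u_n+\beta u_n\cos\theta$. This proves (A.9).

*Step 3: The second construction.* We add to the error law a rare oscillating component, whose phase is hidden by a random regression function. Oscillating alternatives are classical in deconvolution (Fan, 1991). Random regression functions and clusters of design points are used for variance estimation by Shen et al. (2020).

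Put
$$\omega=r(\log n)^{-2/3},\qquad \tau=r(\log n)^{-7/4},\qquad \epsilon=\omega\tau u_n^\kappa.$$
Call a quantity *negligible* if it is $O(n^{-A})$ for every $A$, uniformly in all other variables. Let $\varphi_\omega$ be the $N(0,\omega^2)$ density, and define
$$g_\theta(t)=c_\theta^{-1}\varphi_\omega(t)\{1+\sin(t/\tau+\theta)\},\qquad f_\theta(z)=(1-\epsilon)\varphi(z-\nu_\theta)+\epsilon g_\theta(z-z_n).$$
Here $c_\theta$ normalizes $g_\theta$, and $\nu_\theta$ makes the mean of $f_\theta$ zero.

Since $e^{-\omega^2/(2\tau^2)}$ is negligible, so are $c_\theta-1$, the mean of $g_\theta$, and $\nu_\theta-\nu_0$. Moreover, $\nu_\theta=O(\epsilon\sqrt{\log n})$. The inequality $u_n\ge r^p$ gives $\epsilon/u_n\le\omega\tau/r^2\to0$. Hence $F_\theta(z_n)/u_n\to1$.

To verify (A1), put $t=z-z_n$. The bound on $(\log u_\Phi)'$, together with $(\omega+|\nu_\theta|)(1+|z_n|)\to0$, gives
$$F_\theta(z)\{1-F_\theta(z)\}\ge(1-\epsilon)^2u_\Phi(z-\nu_\theta)\ge\tfrac14u_ne^{-t^2/(4\omega^2)}.$$
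On the other hand, $\epsilon|g_\theta'(t)|\le Cu_n^\kappa e^{-t^2/(4\omega^2)}$. Therefore $|f_\theta'|\le C\{F_\theta(1-F_\theta)\}^\kappa$ with an absolute constant. The $\rho$th absolute moment tends to that of $\Phi$, so (A1) holds.

Two integrations by parts give
$$\int_{-\infty}^0\varphi_\omega(t)\sin(t/\tau+\theta)\,dt=-\tau\varphi_\omega(0)\cos\theta+O(\tau^2/\omega^2).$$
This proves the second part of (A.9), with $\delta_n=-\tau^2u_n^\kappa/\sqrt{2\pi}$.

For the prior, let $B\ge0$ be smooth and supported on $[-1,1]^d$, with $\sum_{j\in\mathbb Z^d}B(x-j)=1$. Put $\lambda=n^{-1/(2s+d)}$ and $B_j(x)=B(x/\lambda-j)$. Define
$$m_\xi=\sum_j\xi_jB_j,\qquad \xi_j\ \text{i.i.d. }N(0,\omega^2),$$
where the sum is over those $B_j$ that do not vanish identically on $[0,1]^d$. The Hölder norm of $m_\xi$ is at most $C\lambda^{-s}\max_j|\xi_j|=O_p(\omega\sqrt{\log n}/r)=o_p(1)$.

*Step 4: Clusters.* It remains to bound the total variation distance. Replacing $\nu_\theta$ by $\nu_0$ changes the law of the sample negligibly, so we do this.

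Call an observation *marked* if its error comes from the second component of $f_\theta$. The joint law of the design and the marks does not depend on $\theta$, and revealing the marks can only increase the distance. Join two marked observations if $\|X_i-X_{i'}\|_\infty\le2\lambda$, and call the connected components *clusters*.

A cluster with at least $k$ points contains a tree on $k$ points. By Cayley's formula, the probability that such a cluster exists is at most
$$\binom nk k^{k-2}\epsilon^k(4\lambda)^{d(k-1)}\le ne^k(4^dn\epsilon\lambda^d)^{k-1}.$$
Since $n\epsilon\lambda^d=\epsilon r^{-2}\to0$, this tends to zero for $k=\lceil\log n\rceil$. By (A.2) and a union bound, with probability tending to one the support of every $B_j$ contains at most $Cr^{-2}$ design points. Fix a design and marks for which this holds and all clusters have fewer than $\lceil\log n\rceil$ points.

*Step 5: Changing the phase.* Allow each cluster $\mathcal C$ its own phase $\vartheta_{\mathcal C}$. Put $\zeta_i=y_i-m_\xi(X_i)-z_n$. Up to a factor that differs negligibly from one, the conditional density of the responses is
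$$\mathcal L_\vartheta(y)=\int\prod_j\varphi_\omega(\xi_j)\prod_{i\text{ unmarked}}\varphi\{y_i-m_\xi(X_i)-\nu_0\}\prod_{\mathcal C}\prod_{i\in\mathcal C}\varphi_\omega(\zeta_i)\{1+\sin(\zeta_i/\tau+\vartheta_{\mathcal C})\}\,d\xi.$$

Fix $\mathcal C$, and let $J=\{j:B_j(X_i)>0\text{ for some }i\in\mathcal C\}$, so that $|J|\le2^d|\mathcal C|$. The function $B_J=\sum_{j\in J}B_j$ takes values in $[0,1]$. It equals one at the points of $\mathcal C$ and zero at all other marked points.

Write $\xi=\xi^\perp+t\mathbf 1_J$ with $\xi^\perp$ orthogonal to $\mathbf 1_J$, and integrate first over $t$. As a function of $t$ and $\vartheta_{\mathcal C}$, the integrand is proportional to
$$\varphi_\varsigma(t-t_0)\,\Pi(t-\tau\vartheta_{\mathcal C}).$$
Here $\Pi\ge0$ has period $2\pi\tau$, neither $\Pi$ nor $t_0$ depends on $\vartheta_{\mathcal C}$, and
$$\varsigma^{-2}=\frac{|J|+|\mathcal C|}{\omega^2}+\sum_{i\text{ unmarked}}B_J(X_i)^2\le\frac{C\log n}{\omega^2}.$$
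Thus $\varsigma^2/\tau^2\ge c(\log n)^{7/6}$. By Poisson summation,
$$2\pi\tau\sum_{l\in\mathbb Z}\varphi_\varsigma(t+2\pi\tau l)=1+2\sum_{l\ge1}e^{-l^2\varsigma^2/(2\tau^2)}\cos(lt/\tau),$$
which differs negligibly from one, uniformly in $t$.

Since $\Pi\ge0$, the integral over $t$ equals the mean of $\Pi$ over one period, with negligible relative error. That mean does not depend on $\vartheta_{\mathcal C}$. Integrating over $\xi^\perp$, we conclude that changing one phase changes $\mathcal L_\vartheta(y)$ by a negligible relative amount, uniformly in $y$.

There are at most $n$ clusters. Changing their phases from $0$ to $\theta$ one at a time proves the first part of (A.9). □

### A.6. Proof of Theorem 4(ii)

We reduce the problem to the exact recovery of a sign vector, following the idea of Korostelev (1993) for sharp constants in the supremum norm. The design is again uniform.

*Step 1: The alternatives.* Put $b=1-\varepsilon/2$. Fix $A>4$ so large that
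$$b'=b\bigl\{1-2/A-1/(\sqrt A-1)\bigr\}>1-\varepsilon.$$
Let $q_j=n^{-\gamma_1}A^{-j}$ for $j=1,\ldots,J$, where $J\asymp\log n$ is the last index with $q_J\ge2n^{-\gamma_2}$. Put $y_j=\Phi^{-1}(q_j)$ and $\beta_j=b\sqrt{2\ell_n/(nq_j)}$.

Let $\psi$ be smooth and supported on $[1/A,1]$, with $0\le\psi\le1$ and $\int\psi\ge1-2/A$. For $\theta\in\{-1,1\}^J$, define
$$g_\theta(y)=\varphi(y)\Bigl\{1+\sum_j\theta_j\chi_j(y)\Bigr\},\qquad \chi_j(y)=\beta_j\psi\{\Phi(y)/q_j\}.$$
The sets $\{\chi_j>0\}$ are disjoint. Let $c_\theta=\int g_\theta$, and let $Y$ be independent of $X$ with density $g_\theta/c_\theta$. Then $m$ is the constant $\nu_\theta=\mathrm EY$, and $F_\theta$ is the distribution function of $Y-\nu_\theta$.

Uniformly in $\theta$, we have $g_\theta/\varphi\to1$ and
$$|c_\theta-1|+|\nu_\theta|\le C\sqrt{q_1\ell_n(\log n)/n}=o(n^{-1/2}).$$
On the support of $\chi_j$, $\varphi|\chi_j'|\le C\beta_j\varphi^2/\Phi=o(u_\Phi^{1/2})$. Hence these laws belong to $\mathcal H(s,\kappa)$.

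Since $\varphi(y_j)\le C\sqrt{q_j}$,
$$F_\theta(y_j)=q_j+\sum_{i\ge j}\theta_i\beta_iq_i\int\psi+o\bigl(\sqrt{q_j/n}\bigr).$$
The numbers $\beta_iq_i$ decrease geometrically with ratio $A^{-1/2}$. Therefore
$$\theta_j\{F_\theta(y_j)-q_j\}\ge\{b'+o(1)\}\sqrt{2q_j\ell_n/n}.$$
Also $u(y_j)/q_j\to1$, so every $y_j$ lies in $S_n$. On the event in Theorem 4(ii), the midpoint of $I_n(y_j)$ minus $q_j$ thus has sign $\theta_j$ for every $j$. It suffices to show that, under the uniform prior on $\theta$, the best probability of recovering $\theta$ tends to zero.

*Step 2: Failure of recovery.* A Poisson process with intensity $(n/b)g_\theta$ has at least $n$ points with probability tending to one, uniformly in $\theta$. A random selection of $n$ of them is an i.i.d. sample from $g_\theta/c_\theta$. We may therefore work with this process.

Its restrictions to the sets $\{\chi_j>0\}$ are independent. The best recovery probability is thus $\prod_j(1-\pi_j)$, where $\pi_j$ is the Bayes error for testing between the intensities $(n/b)\varphi(1\pm\chi_j)$. The Hellinger affinity of these two Poisson laws is
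$$\mathcal A_j=\exp\Bigl\{-\frac nb\int\Bigl(1-\sqrt{1-\chi_j^2}\Bigr)\varphi\Bigr\}\ge\exp[-\{b+o(1)\}\ell_n].$$

Let $\Lambda_j$ be their log likelihood ratio. Let $\mathrm E^\circ$ denote expectation under their normalized geometric mean, which is the Poisson law with intensity $(n/b)\varphi\sqrt{1-\chi_j^2}$. Then
$$\mathrm E^\circ\Lambda_j=\frac nb\int\Bigl\{\sqrt{1-\chi_j^2}\,\log\frac{1+\chi_j}{1-\chi_j}-2\chi_j\Bigr\}\varphi=O(nq_j\beta_j^3)=o(1),$$
and the variance of $\Lambda_j$ is $O(nq_j\beta_j^2)=O(\ell_n)$. By Jensen's inequality, uniformly in $j$,
$$2\pi_j=\mathcal A_j\,\mathrm E^\circ e^{-|\Lambda_j|/2}\ge\mathcal A_je^{-C\sqrt{\ell_n}}\ge(\log n)^{-b-o(1)}.$$
Since $b<1$ and $J\asymp\log n$, we have $\sum_j\pi_j\to\infty$. The recovery probability tends to zero. □
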